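# A Constant-Factor Approximation for Capacitated Network Design with Uniform Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *capacitated $k$-edge-connected spanning subgraph* problem we are given an undirected graph with edge costs and capacities. The goal is a cheapest set of edges that provides capacity at least $k$ across every cut, each edge being bought at most once. This is a column-restricted covering integer program with multiplicity constraints and exponentially many rows. The best published approximation ratio that we know of is $O(\log \min\{n,k\})$, where $n$ is the number of vertices. We give a deterministic polynomial-time algorithm whose ratio is an absolute constant. Costs, capacities and $k$ are arbitrary, and no constraint is violated. The proof also shows that the relaxation strengthened by knapsack cover inequalities has constant integrality gap. The argument needs the requirement to be the same for all cuts, and the constant is very large.

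**Keywords:** approximation algorithms, capacitated network design, covering integer programs, integrality gap.

## 1 Introduction

A covering integer program is *column-restricted* if the nonzero entries within each column are equal. Such programs arise in network design, where the columns are edges, the rows are cuts, and the common entry of a column is the capacity of its edge. We study the case in which all cuts have the same requirement. For a vertex set $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$.

**Definition 1.1** *An instance of Cap-$k$-ECSS consists of an undirected multigraph $G=(V,E)$ on $n$ vertices, a positive integer $k$, integer costs $c_e\ge 0$ and integer capacities $1\le u_e\le k$, all numbers being written in binary. The goal is to minimize $c^Tx$ over $x\in\{0,1\}^E$ subject to*
$$\sum_{e\in\delta(S)}u_ex_e\ \ge\ k\qquad\text{for all }\emptyset\ne S\subsetneq V. \tag{1}$$

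We assume that the instance is feasible. The bound $u_e\le k$ is no restriction, as larger capacities can be truncated. The definition also captures a multiplicity constraint $x_e\le d_e$. Replace $e$ by parallel edges that stand for bundles of $1,2,4,\dots$ copies, with one last bundle for the remainder.

The *natural relaxation* allows $x\in[0,1]^E$ in (1). Its integrality gap is unbounded, already on two vertices. For $B\subseteq E$ let $D_B(S)=k-u(B\cap\delta(S))$, where $u(F)$ is the total capacity of $F$. Carr et al. [7] introduced the valid *knapsack cover inequalities*
$$\sum_{e\in\delta(S)\setminus B}\min\{u_e,D_B(S)\}\,x_e\ \ge\ D_B(S)\qquad\text{whenever }D_B(S)>0. \tag{2}$$
Adding all of them gives the *knapsack cover relaxation*.

**Previous work.** With unit capacities, Jain [17] achieves a factor of 2 even for arbitrary requirements between vertex pairs. The approximability of the capacitated problem was first studied by Goemans et al. [14]. Kolliopoulos [18] treated explicitly given column-restricted programs by grouping columns of similar value. He asked what can be done when the rows are the cuts of a graph, even if multiplicities may be exceeded by a constant factor. With nonuniform requirements and no violation allowed, already the case of a single pair is Label Cover hard [10].

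For Cap-$k$-ECSS, Chakrabarty, Chekuri, Khanna and Korula [8] obtained a ratio of $O(\log n)$ by randomized rounding of the knapsack cover relaxation. Boyd et al. [6] obtained $\min\{k,2u_{\max}\}$, and Bansal, Cheriyan, Grout and Ibrahimpur [1] obtained $O(k/u_{\min})$. Bansal, Cheriyan, Khanna and Simmons [2] then gave an $O(\log k)$-approximation.

Constant factors are known for simpler families of rows. Chakrabarty, Grant and Könemann [9] reduced column-restricted covering to a multicover problem and a *priority* problem, in which each row must be hit by one column of sufficiently large value. Chan, Grant, Könemann and Sharpe [11] combined this with the quasi-uniform sampling of Varadarajan [20]. They obtained a constant factor for covering the edges of a tree by capacitated paths.

**Our results.** We remove all dependence on the instance from the ratio.

**Theorem 1.1** *There is an absolute constant $K$ such that Cap-$k$-ECSS has a deterministic polynomial-time $K$-approximation algorithm, and its knapsack cover relaxation has integrality gap at most $K$.*

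The first step of the algorithm needs only the natural relaxation.

**Theorem 1.2** *Fix $\varepsilon>0$. Given an instance as in Definition 1.1 and a feasible solution $x$ of its natural relaxation, one can find in polynomial time an edge set of cost $O_\varepsilon(c^Tx)$ that has capacity at least $(1-\varepsilon)k$ across every cut.*

**Significance of the contribution.** Theorem 1.1 shows that, for a uniform requirement, the capacitated problem admits a constant ratio just as the unit-capacity problem does. Theorem 1.2 with $\varepsilon=1/2$ gives a solution that meets the requirement in full, takes each edge at most twice, and costs a constant times the optimum of the natural relaxation. For uniform requirements this is a guarantee of the kind sought in [18], with a constant cost ratio in place of a polylogarithmic one.

**Algorithmic techniques.** We group edges by capacity as in [18], and separate small from large edges as in [9]. The rounding routine is an adaptation of quasi-uniform sampling [20, 11, 3]. Three further ideas make these tools apply to all the cuts of a graph.

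First, we only ever round for cuts that are close to tight. Once these are taken care of, the fractional solution can be scaled down by a constant factor. The costs of successive rounds therefore form a geometric series.

Second, we deduce from the polygon representation of Benczúr [4, 5] that there are two orderings of $V$ such that every near-minimum cut is an interval in one of them.

The third idea handles the priority problem, in which cuts with very different residual requirements may cross. We show that if a nearly tight cut is crossed by a cut of much lower priority, then most of its fractional support lies on one side of that cut. Moreover, these sides are consistent with one another. This lets us select a constant portion of the support of each cut so that the selected sets have linear combinatorial complexity. Sampling can then treat all priorities at once.

Section 2 fixes notation. Section 3 constructs the two orderings and Section 4 develops rounding on intervals. Section 5 contains the algorithm and its analysis. Section 6 concludes.

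## 2 Preliminaries

For a vector $y$ and an edge set $F$ we write $y(F)=\sum_{e\in F}y_e$. The *value* $\rho_e$ of an edge is the largest power of two not exceeding $u_e$. Thus $\rho_e\le u_e<2\rho_e$. The letter $\rho$ ranges over $1,2,4,\dots$. We write $\delta_\rho(S)$ and $\delta_{\ge\rho}(S)$ for the edges of $\delta(S)$ of value exactly $\rho$ and at least $\rho$.

A cut is named by either of its two sides. The *quadrants* of two cuts $S,T$ are $S\cap T$, $S\setminus T$, $T\setminus S$ and $V\setminus(S\cup T)$. The cuts *cross* if all four are nonempty. Two quadrants are *adjacent* if their union is a side of $S$ or of $T$, and *opposite* otherwise. For nonnegative edge weights $w$ and opposite quadrants $Q,Q'$, we have the standard inequality
$$w(\delta(Q))+w(\delta(Q'))\le w(\delta(S))+w(\delta(T)). \tag{3}$$
For any disjoint sets $Q,Q'$, the edges between them have weight
$$\tfrac12\big[w(\delta(Q))+w(\delta(Q'))-w(\delta(Q\cup Q'))\big]. \tag{4}$$

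Suppose that the minimum cut weight under $w$ is $\lambda>0$. A cut is *near-minimum* if its weight is less than $6\lambda/5$. There are polynomially many such cuts, and they can be listed in deterministic polynomial time [19]. Their *crossing graph* joins two of them when they cross. We use two known structural results.

**Theorem 2.1** [4, 5] *Consider a connected component, with at least two cuts, of the crossing graph of the near-minimum cuts. There exist a convex polygon $P$, a diagonal of $P$ for each cut of the component, and a placement of the vertices of $G$ at interior points of $P$ off the diagonals, with the following properties. Each diagonal separates the two sides of its cut. Among the cells into which the diagonals divide $P$, each one that borders a side of $P$ contains a vertex of $G$.*

In particular, two cuts of the component cross exactly when their diagonals meet in the interior of $P$.

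Two sets *overlap* if they intersect and neither contains the other. A family of sets is *consecutive* if, in some ordering of the ground set, all its members are intervals.

**Theorem 2.2** [13] *A family is consecutive if every connected component of its overlap graph is consecutive. A suitable ordering can be found in polynomial time.*

## 3 Two orderings for the near-minimum cuts

Fix a vertex $v_0$, and name each cut by its side that avoids $v_0$. Two cuts then cross exactly when they overlap.

**Lemma 3.1** *Given edge weights with minimum cut weight $\lambda>0$, one can partition the near-minimum cuts into two consecutive families in polynomial time.*

*Proof.* In each component of the crossing graph, run a breadth-first search from an arbitrary cut $S_0$. Put the even layers in one family and the odd layers in the other. (Layering of this kind is a standard device for circle graphs [16].) Within a family, only cuts of the same layer can cross. By Theorem 2.2 it suffices to show that each layer is consecutive. This is trivial for a component with one cut, so take the representation of Theorem 2.1.

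Fix a vertex $z$ of $G$. The *far half-plane* of a cut is the open half-plane bounded by the line of its diagonal that does not contain $z$. Its *far arc* is the part of the boundary $\partial P$ in that half-plane.

**Claim 3.1** *No five or fewer far arcs cover $\partial P$.*

*Proof of claim.* Suppose otherwise, and take a minimal cover, with $j\le5$ arcs. The intersection of two closed half-planes containing $z$ is convex and unbounded, so it meets $\partial P$. Hence $j\ge3$. By minimality no point lies in three of the arcs, and the arcs can be numbered cyclically so that consecutive ones intersect.

Let $S_1,\dots,S_j$ be the vertex sets in the corresponding far half-planes. Two consecutive arcs share a side of $P$. The cell bordering that side supplies a vertex that belongs to these two sets and to no other $S_i$.

Put $X=S_3\cup\dots\cup S_j$. By submodularity, each successive union raises the cut weight by less than $\lambda/5$. Therefore
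$$w(\delta(S_1))+w(\delta(S_2))+w(\delta(X))<3\lambda+j\lambda/5\le4\lambda .$$
The four sets $(S_1\cap S_2)\setminus X$, $(S_2\cap X)\setminus S_1$, $(X\cap S_1)\setminus S_2$ and $V\setminus(S_1\cup S_2\cup X)$ are disjoint and nonempty, the last one containing $z$. Their cut weights thus add up to at least $4\lambda$. An edge joining two of them lies in two of $\delta(S_1),\delta(S_2),\delta(X)$. Any other edge leaving one of them lies in at least one of these three cuts. This contradicts the displayed bound. ∎

**Claim 3.2** *The far arcs of a single layer do not cover $\partial P$.*

*Proof of claim.* We use a simple observation. If every arc of a finite collection meets a given arc $A$, then the union of $A$ and the collection equals the union of $A$ and at most two members.

Suppose that the arcs of layer $d$ cover $\partial P$. Clearly $d\ge 1$. Crossing cuts have intersecting far arcs. So if $d=1$, the observation gives a cover by three arcs.

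Let $d\ge2$. Choose a cut $T$ of layer $d$ whose far arc contains an end of the diagonal of $S_0$. The diagonals of layers $0,\dots,d-2$ are connected through crossings, and none of them crosses the diagonal of $T$. So their relative interiors all lie in the far half-plane of $T$. Every diagonal of layer $d-1$ then has an end in the far arc of $T$, and its own far arc meets that of $T$.

By the observation, the arcs of $T$ and of layer $d-1$ have a connected union that is covered by three of them. Every arc of layer $d$ meets this union, so two more arcs suffice to cover $\partial P$. In all cases we contradict Claim 3.1. ∎

Now fix a layer. By Claim 3.2, each vertex $z$ can be moved along a segment towards some point of $\partial P$ without meeting a diagonal of the layer on the way. Stop it on the boundary of a slightly shrunken copy of $P$ that contains all vertices in its interior. The vertices then lie on a convex curve, and each cut of the layer splits their cyclic order into two arcs. Opening this order at $v_0$ shows that the layer is consecutive. ■

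## 4 Rounding on intervals

We work with families of pairs $(C,R)$ of edge sets with $C\subseteq R$. The set $C$ is to be covered, while $R$ serves to control the complexity of the family.

**Definition 4.1** *A family of pairs is* sparse *if, for every $Y\subseteq E$ and every integer $s\ge1$, the pairs with $|R\cap Y|\le s$ give rise to at most $(70s)^4|Y|$ distinct nonempty sets $C\cap Y$.*

Number the vertices $1,\dots,n$. Write an interval as $S=(l_S,r_S)$ with $l_S,r_S\in\mathbb Z+\frac12$, and let $a_e<b_e$ be the ends of edge $e$. An edge is a *left edge* of $S$ if $a_e<l_S<b_e<r_S$. The other edges of $\delta(S)$ are its *right edges*. We say that $T$ *crosses $S$ on the left* if $l_T<l_S<r_T<r_S$. Crossing on the right is symmetric.

**Lemma 4.1** *Let each member $S$ of a family of intervals have numbers $p(S)\le q(S)$ and a subinterval $I(S)\subseteq S$, called its window. Let $R(S)$ consist of the left edges of $S$ with $\rho_e\ge p(S)$. Let $C(S)$ consist of the left edges of $S$ with $\rho_e\ge q(S)$ and $b_e\in I(S)$. Suppose that for all members $S,T$:*

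$(*)$ *if $T$ crosses $S$ on the left and $q(T)<p(S)$, then $I(S)$ is contained in $T$ or disjoint from $T$.*

*Then the pairs $(C(S),R(S))$ form a sparse family.*

*Proof.* Perturb the numbers $b_e$ by less than $1/2$ so that they are distinct. This changes none of the sets $C(S),R(S)$.

**Claim 4.1** *Let $Y$ be the disjoint union of $Y_1$ and $Y_2$. Consider the members $S$ for which $R(S)\cap Y=C(S)\cap Y=\{e_S,f_S\}$, with $e_S\in Y_1$, $f_S\in Y_2$ and $b_{e_S}<b_{f_S}$. They give at most $3|Y|$ distinct sets $\{e_S,f_S\}$.*

*Proof of claim.* Call $[b_{e_S},b_{f_S}]$ the *span* of $S$. Process these members by decreasing $l_S$, breaking ties by increasing $r_S$. When $S$ is processed, form the union of its span and all earlier spans. Let $U$ be the connected component of this union that contains the span of $S$. We first show that
$$U\subseteq(l_S,r_S). \tag{5}$$

All spans in question lie to the right of $l_S$. If (5) fails, there are processed members $T_0=S,T_1,\dots,T_h$ with the following properties, where $f_i=f_{T_i}$. The numbers $b_{f_i}$ are strictly increasing, the span of $T_i$ contains $b_{f_{i-1}}$, and $b_{f_{h-1}}<r_S<b_{f_h}$.

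We show by induction that $p(T_i)>\rho_{f_0}$ for $i\ge1$. The intervals $[l_{T_j},b_{f_j}]$ with $j<i$ cover $[l_S,b_{f_{i-1}}]$, which contains $l_{T_i}$. So for some $j<i$,
$$a_{f_j}<l_{T_j}\le l_{T_i}<b_{f_j}<b_{f_i}<r_{T_i}.$$
Thus $f_j$ is a left edge of $T_i$. It belongs to $Y_2$ and differs from $f_i$, so it is not in $R(T_i)$. Hence $p(T_i)>\rho_{f_j}$. If $j\ge1$, we also have $\rho_{f_j}\ge p(T_j)>\rho_{f_0}$. This completes the induction.

In particular $q(S)\le\rho_{f_0}<p(T_h)$. Since $r_{T_h}>r_S$, the tie-breaking rule gives $l_{T_h}>l_S$. So $S$ crosses $T_h$ on the left. But the window of $T_h$ contains the span of $T_h$, whose ends lie on opposite sides of $r_S$. This contradicts $(*)$ and proves (5).

At any time, partition $Y$ into *blocks*. Two distinct edges are in the same block if their points $b_e$ lie in one component of the union of the spans processed so far. Blocks only merge. So at most $|Y|$ members $S$ have $e_S$ and $f_S$ in different blocks just before they are processed, and at most $|Y|$ blocks with more than one edge ever arise.

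For any other member $S$, let $J$ be the block containing $e_S$ and $f_S$. By (5), every edge of $J_S=\{g\in J: a_g<l_S\}$ is a left edge of $S$. Hence $e_S$ and $f_S$ have strictly larger values than all other edges of $J_S$, and $J_S$ determines $\{e_S,f_S\}$. While $J$ remains a block, the set $J_S$ changes only when $l_S$ drops below $a_g$ for some $g\in J$. Over the whole process this happens at most once for each $g\in Y$. So these members give at most $2|Y|$ distinct sets. ∎

Fix $Y$ and $s\ge2$, the case $s=1$ being trivial. Define a graph $\Gamma$ on $Y$ by joining $e$ and $f$ if both lie in some $C(S)$ with $|R(S)\cap Y|\le s$. We count its adjacent pairs by the method of Clarkson and Shor [12].

Independently for each element of $Y$, put it in $Y_1$ with probability $1/(2s)$, put it in $Y_2$ with probability $1/(2s)$, and otherwise discard it. A given adjacent pair is among those counted by Claim 4.1 for $Y_1\cup Y_2$ with probability at least
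$$(2s)^{-2}(1-1/s)^{s-2}\ge 1/(11s^2).$$
The expected number of pairs counted is at most $3|Y|/s$. So $\Gamma$ has at most $33s|Y|$ adjacent pairs.

The same bound applies to every induced subgraph of $\Gamma$. Hence $Y$ can be ordered so that each element has at most $66s$ later neighbors. Each nonempty set $C(S)\cap Y$ to be counted consists of its first element and some later neighbors of that element. It is selected from these at most $66s+1$ elements by four threshold conditions: one on $a_e$, two on $b_e$ and one on $\rho_e$. So there are at most $(66s+2)^4\le(70s)^4$ such sets for each first element. ■

The next lemma is a version of quasi-uniform sampling [20, 11, 3]. We include the proof because we bound the complexity of the sets $C$ only in terms of the larger sets $R$.

**Lemma 4.2** *Fix $\varepsilon>0$. Given an explicitly listed sparse family and $y\in[0,1]^E$, one can find in deterministic polynomial time a subset $Z$ of the support of $y$ with $c(Z)=O_\varepsilon(c^Ty)$ such that*
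$$|Z\cap C|\ \ge\ y(C)-\varepsilon\,(1+y(R))\qquad\text{for every pair }(C,R).$$

*Proof.* Let $t$ range over the powers of two, and put
$$\gamma_t=2t\sum_{s\ge t}s(70s)^4\exp(-s^{1/3}/2).$$
Choose a power of two $t_0$, depending only on $\varepsilon$, such that
$$\prod_{t>t_0}(1+\gamma_t)\le2,\qquad\prod_{t>t_0}(1+t^{-1/3})\le1+\varepsilon/2 .$$
Let $t_1$ be the least power of two with $t_1\ge\max\{t_0,2|E|/\varepsilon\}$. Obtain $z$ by rounding $y$ down to multiples of $1/t_1$. We run phases $t=t_1,t_1/2,\dots,2t_0$. Phase $t$ buys some edges and turns multiples of $1/t$ into multiples of $2/t$. After the last phase we buy the whole support of $z$.

*A phase.* Order the edges once and for all by nonincreasing cost. Let $X$ be the current support of $z$. A *piece* is a nonempty initial segment of $C\cap X$ for some pair $(C,R)$. For each distinct piece $Q$, choose such a pair with $z(R)$ minimum. Call its second set $R_Q$, and put $s_Q=\max\{t,\,t\,z(R_Q)\}$. Then $s_Q$ is an integer and $|Q|\le|R_Q\cap X|\le s_Q$.

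Obtain $z'\in[0,1]^E$ by adding $\pm1/t$ to each coordinate that is an odd multiple of $1/t$. A piece $Q$ is *bad* if at least one of the two events
$$z'(Q)<z(Q)-s_Q^{2/3}/t,\qquad z'(R_Q)>z(R_Q)+s_Q^{2/3}/t$$
occurs. Buy the last edge of every bad piece, and replace $z$ by $z'$.

*Cost.* Suppose first that the signs are independent and uniform. By Hoeffding's inequality, each of the two events has probability at most $\exp(-s_Q^{1/3}/2)$.

Fix $s$, and let $Y$ consist of the first $i$ edges of $X$. A piece with $s_Q=s$ whose last edge is in $Y$ is an initial segment of some $C\cap Y$ with $|R\cap Y|\le s$. There are at most $s(70s)^4\,i$ such pieces. This holds for every $i$, and costs are nonincreasing. So the costs of the last edges, summed over all pieces with $s_Q=s$, total at most
$$s(70s)^4c(X)\le s(70s)^4\,t\,c^Tz.$$

Let $\Phi$ be $c^Tz'$ plus, for every event that occurs, the cost of the last edge of its piece. We have shown that $\mathbf E[\Phi]\le(1+\gamma_t)c^Tz$. Conditional expectations of $\Phi$ are computable from binomial tail probabilities. We can therefore fix the signs one at a time so that $\Phi\le(1+\gamma_t)c^Tz$.

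After all phases, the amount spent plus $c^Tz$ is at most $2c^Ty$. The final support costs at most $t_0\,c^Tz$. Hence $c(Z)\le2t_0\,c^Ty$.

*Coverage.* Fix a pair $(C,R)$. We follow a set $Q\subseteq C$, which is empty or a piece, and a number $M\ge1$ with $z(R_Q)\le M$ whenever $Q\ne\emptyset$. Initially $Q=C\cap X$ and $M=1+y(R)$.

In phase $t$, while $Q$ is nonempty and bad, *remove* its last edge. That edge has been bought. The bound $z(R_Q)\le M$ persists, by the minimality in the choice of $R_Q$.

If $Q$ is still nonempty, it is not bad, and $s_Q\le tM$. So passing to $z'$ lowers the weight of $Q$, and raises that of $R_Q$, by at most $Mt^{-1/3}$ each. Intersect $Q$ with the new support, and increase $M$ by $Mt^{-1/3}$. The new $Q$ is empty, or it is a piece of the next phase by way of the same pair. The invariant is thus restored.

Consider the number of removed edges plus $z(Q)$. It starts at $y(C)-\varepsilon/2$ or more. Removals do not decrease it, since $z\le1$. Its total decrease is therefore at most the total increase of $M$, which is at most $(\varepsilon/2)(1+y(R))$. The removed edges and the edges of the final $Q$ are distinct members of $Z\cap C$. The lemma follows. ■

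Applying Lemma 4.2 to each value separately gives our basic subroutine.

**Lemma 4.3** *Fix $0<\varepsilon\le1$. There is a polynomial-time algorithm* GROUP_COVER *that takes edge weights with positive minimum cut weight and a vector $y\in[0,1]^E$. It returns a subset $Z$ of the support of $y$, of cost $O_\varepsilon(c^Ty)$, such that*
$$|Z\cap\delta_\rho(S)|\ \ge\ \tfrac12\,y(\delta_\rho(S))-\varepsilon$$
*for every near-minimum cut $S$ and every $\rho$.*

*Proof.* Take one of the two families of Lemma 3.1, with its ordering. Set $p(S)=q(S)=1$ and $I(S)=S$. Condition $(*)$ is vacuous, and $C(S)=R(S)$ is the set of all left edges of $S$. For each $\rho$, apply Lemma 4.2 with parameter $\varepsilon/2$ to the restriction of $y$ to the edges of value $\rho$. Do the same for right edges by reversing the ordering, and then repeat for the other family. Return the union of all the sets found.

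Each edge takes part in four calls, which gives the cost bound. Adding the guarantees for left and right edges gives $|Z\cap\delta_\rho(S)|\ge(1-\varepsilon/2)\,y(\delta_\rho(S))-\varepsilon$. ■

## 5 The algorithm for Cap-$k$-ECSS

The algorithm maintains a growing set $B$ of bought edges. We first bring every cut close to its requirement. The following lemma implies Theorem 1.2.

**Lemma 5.1** *Fix $0<\varepsilon\le1/24$. Given $x\in[0,1]^E$ satisfying (1), one can find in polynomial time a set $B$ of cost $O_\varepsilon(c^Tx)$ that contains all edges with $x_e>1/16$ and has $u(B\cap\delta(S))\ge(1-2\varepsilon)k$ for every cut $S$.*

*Proof.* Start with $B=\{e:x_e>1/16\}$. Let $y$ equal $x$ outside $B$ and $0$ on $B$. Define weights $w_e=u_e$ on $B$ and $w_e=u_ey_e$ elsewhere.

In each round, call GROUP_COVER with the current weights $w$, the vector $8y$ and the parameter $\varepsilon$. Add its output $Z$ to $B$, set $y$ to zero on $Z$, and multiply $y$ by $10/11$. Stop when $y(E)\le\varepsilon/2$. There are $O(\log(|E|/\varepsilon))$ rounds, and the bounds on their costs form a geometric series with sum $O_\varepsilon(c^Tx)$.

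Put $m_\rho(S)=\sum_{e\in\delta_\rho(S)}u_ey_e$. We show that for every cut $S$, at all times,
$$u(B\cap\delta(S))+\sum_{\rho\le k}\max\{m_\rho(S),\,\varepsilon\rho\}\ \ge\ k. \tag{6}$$
This holds initially by (1). Since $\sum_{\rho\le k}\rho<2k$, it implies that the minimum cut weight under $w$ is at least $(1-2\varepsilon)k\ge11k/12$.

Consider a round. If $S$ is not near-minimum, then $w(\delta(S))\ge11k/10$. After the round $w(\delta(S))\ge k$, and (6) holds.

Suppose that $S$ is near-minimum. A term of the sum with $m_\rho(S)\le\varepsilon\rho$ does not change. For any other term we have $y(\delta_\rho(S))\ge m_\rho(S)/(2\rho)>\varepsilon/2$. The newly bought edges of $\delta_\rho(S)$ then have capacity at least
$$\rho\,\big(4y(\delta_\rho(S))-\varepsilon\big)\ \ge\ 2\rho\,y(\delta_\rho(S))\ \ge\ m_\rho(S),$$
which makes up for the entire term. So (6) is preserved.

At termination $m_\rho(S)\le\varepsilon\rho$ for all $\rho$, and (6) gives the result. ■

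From now on $B$ has capacity at least $11k/12$ across every cut. Write $D(S)$ for $D_B(S)$, and call $S$ *deficient* if $D(S)>0$. Every deficient cut is near-minimum for the weights that equal $u_e$ on $B$ and $0$ elsewhere. All remaining uses of Lemma 3.1 and GROUP_COVER refer to these weights.

For a deficient cut $S$, let $p(S)$ be the least power of two with $p(S)\ge D(S)$. Buying one new edge of $\delta_{\ge p(S)}(S)$ removes its deficiency. Call $(B,y)$ *admissible* if $B$ is as above, $y\in[0,1]^E$ vanishes on $B$, and
$$y(\delta_{\ge2p(S)}(S))\ \ge\ 1\qquad\text{for every deficient }S. \tag{7}$$
The next lemma is the only use of the knapsack cover inequalities in the rounding.

**Lemma 5.2** *Let $B$ be obtained from $x$ by Lemma 5.1 with $\varepsilon=1/24$. Suppose that $x$ satisfies (2) for this $B$ and all deficient cuts. Then one can find in polynomial time an admissible pair $(B',y)$ with $c(B')=O(c^Tx)$ and $c^Ty\le2c^Tx$.*

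*Proof.* Let $\bar x$ equal $x$ outside $B$ and $0$ on $B$. Call GROUP_COVER with the vector $16\bar x$ and the parameter $1/4$. Let $B'$ be the union of $B$ and its output.

Let $S$ be deficient for $B$, with $D=D(S)$ and $p=p(S)<2D$. Suppose that $\bar x(\delta_{\ge2p}(S))<1/2$. Then the edges of value at most $p$ contribute more than $D/2$ to (2), so $\sum_{\rho\le p}\rho\,\bar x(\delta_\rho(S))>D/4$. The capacity added across $S$ is at least
$$\sum_{\rho\le p}\rho\,\big(8\bar x(\delta_\rho(S))-\tfrac14\big)\ >\ 2D-p/2\ >\ D.$$

Consequently, a cut that is still deficient for $B'$ has $\bar x(\delta_{\ge2p}(S))\ge1/2$. No edge of $\delta_{\ge2p}(S)$ has just been bought, and $p(S)$ can only have decreased. So we may let $y$ equal $2x$ outside $B'$ and $0$ on $B'$. ■

We come to the main part of the analysis. Fix an admissible pair $(B,y)$. A deficient cut $S$ is *critical* if
$$y(\delta_{\ge p(S)}(S))\le17/16 .$$
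For a critical cut $S$, let $q(S)$ be the largest power of two $q$ with $y(\delta_{\ge q}(S))>1/4$. By (7), $q(S)\ge p(S)$. A critical cut $T$ is *lower* than $S$ if $q(T)<p(S)$. In that case $y(\delta_{\ge p(S)}(T))\le1/4$.

**Lemma 5.3** *Let $S$ be critical. For each lower cut $T$ that crosses $S$, one can call one side of $T$ heavy and the other light so that the following hold.*

*(a) The edges of $\delta_{\ge p(S)}(S)$ with both ends in the heavy side have $y$-weight at least $7/8$.*

*(b) For any two such cuts $T,T'$, some edge of $\delta(S)$ has both ends in both heavy sides.*

*(c) For any two such cuts $T,T'$, the light sides intersect.*

*Proof.* Let $\hat y$ be the restriction of $y$ to the edges of value at least $p(S)$. Call a quadrant $Q$ of $S,T$ *needy* if $D(Q)\ge D(S)/2$. A needy quadrant is deficient and has $2p(Q)\ge p(S)$. So $\hat y(\delta(Q))\ge1$ by (7).

Two needy quadrants cannot make up a side of $S$. Otherwise, by (4), the edges between them would have $\hat y$-weight at least $(2-17/16)/2>1/4$. But these edges belong to $\delta(T)$, and $\hat y(\delta(T))\le1/4$.

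By (3), the values of $D$ on two opposite quadrants add up to at least $D(S)+D(T)>D(S)$. So each opposite pair contains a needy quadrant, and there are two adjacent needy quadrants. By the previous paragraph they make up a side of $T$, and the other two quadrants are not needy. Call this side heavy. By (4), the edges between its two quadrants have $\hat y$-weight at least $(2-1/4)/2=7/8$. This proves (a). Part (b) follows because $7/8+7/8>17/16$.

For a vertex set $X$, let $\beta(X)$ be the capacity of the edges of $B\cap\delta(S)$ with both ends in $X$. Let $H$ and $L$ be the heavy and light sides of $T$. The capacity of $B$ across a needy quadrant is strictly smaller than across one that is not needy. Since $\delta(H)=\delta(L)$, formula (4) gives $\beta(H)<\beta(L)$. Likewise $\beta(H')<\beta(L')$ for the sides of $T'$.

If $L$ and $L'$ were disjoint, then $L\subseteq H'$ and $L'\subseteq H$. This would give
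$$\beta(H)<\beta(L)\le\beta(H')<\beta(L')\le\beta(H),$$
which is impossible. This proves (c). ■

**Lemma 5.4** *Given an admissible pair $(B,y)$, one can find in polynomial time a set $Z\subseteq E\setminus B$ of cost $O(c^Ty)$ that meets $\delta_{\ge p(S)}(S)$ for every critical cut $S$.*

*Proof.* We treat the two families of Lemma 3.1 separately. Fix one of them, with its ordering, and consider only its critical cuts. They are intervals that avoid $v_0$.

Fix such a cut $S$, and call the edges of $\delta_{\ge q(S)}(S)$ its *top edges*. They have $y$-weight more than $1/4$. For a lower cut crossing $S$, Lemma 5.3(a) shows that the edges of $\delta_{\ge p(S)}(S)$ not inside the heavy side weigh at most $17/16-7/8=3/16$. So the top edges inside the heavy side weigh more than $1/16$.

We assign to $S$ a direction, left or right, and a window $I(S)\subseteq S$. If the direction is left, they will have the following two properties:

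(i) the top left edges of $S$ with an end in $I(S)$ have $y$-weight at least $1/32$;

(ii) every lower cut that crosses $S$ on the left contains $I(S)$ or is disjoint from it.

If the direction is right, they will have the mirror images of these properties.

*Case 1: some lower cut $T$ crosses $S$ on the left, and its heavy side is the interval $T$ itself.* Choose such a $T$ with $r_T$ minimum. Assign the direction left and the window $I(S)=S\cap T$. The edges of $\delta(S)$ inside $T$ are left edges with an end in $I(S)$, so (i) holds.

Let $T'$ be another lower cut crossing $S$ on the left. If $r_{T'}\ge r_T$, it contains $I(S)$. Suppose that $r_{T'}<r_T$. By the choice of $T$, the heavy side of $T'$ is $V\setminus T'$. By Lemma 5.3(b), some left edge $e$ of $S$ lies inside $T$ and avoids $T'$. Then $l_T<a_e<l_{T'}$, so $T'\subseteq T$. The light sides $T'$ and $V\setminus T$ are disjoint, contrary to Lemma 5.3(c). Hence (ii) holds.

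*Case 2: Case 1 fails, but its mirror image holds.* Proceed symmetrically.

*Case 3: every lower cut $T$ crossing $S$ has heavy side $V\setminus T$.* Suppose that one such cut $T$ crosses on the left and another, $T'$, on the right. By Lemma 5.3(b), some vertex of $S$ lies in neither. Then the light sides $T$ and $T'$ are disjoint, contrary to Lemma 5.3(c). By symmetry we may therefore assume that no lower cut crosses $S$ on the right.

If none crosses on the left either, put $I(S)=S$. Otherwise take one, $T$, with $r_T$ maximum, and put $I(S)=S\setminus T$. The window is disjoint from every lower cut crossing $S$, so both (ii) and its mirror image hold. The top edges with an end in $I(S)$ weigh more than $1/16$. Choose a direction that accounts for at least half of this weight.

Now consider the cuts with direction left. Property (ii) gives condition $(*)$ of Lemma 4.1, so their pairs $(C(S),R(S))$ form a sparse family. They satisfy $y(C(S))\ge1/32$ and $y(R(S))\le17/16$. Lemma 4.2 with $\varepsilon=1/100$ returns a set of cost $O(c^Ty)$ in the support of $y$. It meets every $C(S)$, because $\frac1{32}-\frac1{100}\cdot\frac{33}{16}>0$.

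The cuts with direction right are handled by reversing the ordering. The union of the four sets so obtained is the required $Z$. ■

**Lemma 5.5** *Given an admissible pair $(B,y)$, one can find in polynomial time an admissible pair $(B',y')$ with $B'\supseteq B$, $c(B'\setminus B)=O(c^Ty)$ and $y'\le\frac{32}{33}\,y$.*

*Proof.* Let $B'$ be the union of $B$, the set of Lemma 5.4, and the output of GROUP_COVER on $y$ with parameter $1/100$. Both sets are computed with respect to $B$. Let $y'$ equal $\frac{32}{33}y$ outside $B'$ and $0$ on $B'$.

Let $S$ be deficient for $B'$, and let $p$ be the value of $p(S)$ with respect to $B$. No edge of $\delta_{\ge p}(S)$ has been added. So $S$ was not critical, that is, $y(\delta_{\ge p}(S))>17/16$. Also $y(\delta_p(S))<1/32$, since otherwise GROUP_COVER would have added an edge of $\delta_p(S)$. Hence $y(\delta_{\ge2p}(S))>33/32$, and so $y'(\delta_{\ge2p}(S))\ge1$. As $p(S)$ can only decrease, (7) holds for $(B',y')$. ■

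We can now state the rounding algorithm. Its input is any rational $x\in[0,1]^E$.

ALGORITHM CUT_COVER($x$)

*Step 1.* Compute a minimum cut under the weights $u_ex_e$. If it violates (1), return that inequality.

*Step 2.* Compute $B$ by Lemma 5.1 with $\varepsilon=1/24$.

*Step 3.* List the deficient cuts. If one of them violates (2) for this $B$, return that inequality.

*Step 4.* Compute an admissible pair by Lemma 5.2.

*Step 5.* While a deficient cut remains, replace the current pair using Lemma 5.5. Output the set of bought edges.

**Theorem 5.1** *There is an absolute constant $K_0$ with the following property. Algorithm* CUT_COVER *runs in deterministic polynomial time, and returns either an inequality (1) or (2) that $x$ violates, or a feasible solution of cost at most $K_0\,c^Tx$.*

*Proof.* The cuts of Step 3 are near-minimum, so they can be listed in polynomial time. After $O(\log|E|)$ iterations of Step 5 we have $y(E)<1$. By (7), no deficient cut can then remain.

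Steps 2 and 4 cost $O(c^Tx)$. The $i$-th iteration of Step 5 costs $O((32/33)^i\,c^Tx)$. All hidden constants are absolute, and summing gives the bound. ■

*Proof of Theorem 1.1.* If $x$ is an optimal solution of the knapsack cover relaxation, CUT_COVER cannot return an inequality. So the integrality gap is at most $K_0$.

For the algorithm we use rounding in place of separation, as in [7, 8]. For $\tau=0,1,2,4,\dots$, run the ellipsoid method [15] on the polytope given by (1), (2), $0\le x\le1$ and $c^Tx\le\tau$. Check the last two conditions directly, and pass every query point that satisfies them to CUT_COVER. Stop as soon as it returns a feasible solution. That solution costs at most $K_0\tau$.

All the inequalities have polynomial encoding length, so each run takes polynomial time. A run that does not produce a solution certifies that its polytope is empty, and hence that $\tau$ is less than the integral optimum. Since costs are integers, the first successful $\tau$ is at most twice the optimum. Take $K=2K_0$. ■

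## 6 Discussion

The constant $K$ is very large, mainly because of the threshold $t_0$ in Lemma 4.2. We have not tried to optimize it. It would be interesting to obtain a small constant, or a combinatorial algorithm that avoids the ellipsoid method.

The uniformity of the requirement enters in two ways. It makes the cuts that matter near-minimum, so that Lemma 3.1 applies. It also ensures, in Lemma 5.3, that the deficiency of two crossing cuts passes to both pairs of opposite quadrants. The second property can fail when requirements differ even slightly. We therefore make no claim about the nearly uniform requirements considered in [8], or about the general requirements in the question of [18].

Lemma 3.1 does not involve costs or capacity classes. It may be useful in other problems on near-minimum cuts where a constant factor can be spared.

## References

[1] I. Bansal, J. Cheriyan, L. Grout, and S. Ibrahimpur. Improved approximation algorithms by generalizing the primal-dual method beyond uncrossable functions. In *Proceedings of ICALP*, 2023.

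[2] I. Bansal, J. Cheriyan, S. Khanna, and M. Simmons. Improved approximation algorithms for capacitated network design and flexible graph connectivity. In *Proceedings of ICALP*, 2025.

[3] N. Bansal and K. Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. In *Proceedings of ESA*, 2012.

[4] A. A. Benczúr. A representation of cuts within 6/5 times the edge connectivity with applications. In *Proceedings of FOCS*, 1995.

[5] A. A. Benczúr and M. X. Goemans. Deformable polygon representation and near-mincuts. *Mathematics of Operations Research*, 33, 2008.

[6] S. Boyd, J. Cheriyan, A. Haddadan, and S. Ibrahimpur. Approximation algorithms for flexible graph connectivity. *Mathematical Programming*, 204, 2024.

[7] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, 2000.

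[8] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. In *Proceedings of IPCO*, 2011. arXiv:1009.5734.

[9] D. Chakrabarty, E. Grant, and J. Könemann. On column-restricted and priority covering integer programs. In *Proceedings of IPCO*, 2010.

[10] D. Chakrabarty, R. Krishnaswamy, S. Li, and S. Narayanan. Capacitated network design on undirected graphs. In *Proceedings of APPROX*, 2013.

[11] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proceedings of SODA*, 2012.

[12] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4, 1989.

[13] D. R. Fulkerson and O. A. Gross. Incidence matrices and interval graphs. *Pacific Journal of Mathematics*, 15, 1965.

[14] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. In *Proceedings of SODA*, 1994.

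[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] A. Gyárfás. On the chromatic number of multiple interval graphs and overlap graphs. *Discrete Mathematics*, 55, 1985.

[17] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21, 2001.

[18] S. G. Kolliopoulos. Approximating covering integer programs with multiplicity constraints. *Discrete Applied Mathematics*, 129, 2003.

[19] H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 10, 1997.

[20] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proceedings of STOC*, 2010.
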